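\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf The Price of Locality in Distributed Optimization Based on Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed optimization can be posed as an optimal control problem in which agents pay for their local objectives, their disagreement and the size of their updates. The optimal control depends on the data of the whole network. This paper determines how much is lost when agents exchange one message with their neighbors per step. Let $\Lambda$ bound the disagreement weight relative to the control weight. For quadratic objectives, which include linear quadratic optimal consensus, the best worst-case ratio of distributed to centralized cost is exactly $\pi/(2\arctan(2/\sqrt\Lambda))$. For arbitrary convex objectives it lies between this value and $1+\frac\pi2\sqrt\Lambda$, and hence equals $1+\Theta(\sqrt\Lambda)$. The upper bounds are achieved by explicit controllers on every undirected graph, without strong convexity or smoothness. The lower bound holds for all nonlinear and randomized controllers, even with unlimited messages and full knowledge of the graph.
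\end{abstract}

\section{INTRODUCTION}
An optimization algorithm steers a state toward a minimizer, so its updates can be regarded as control inputs and chosen to minimize an accumulated cost \cite{CK,ZW}. Guo, Sun, Xu, Zhang and Zhang \cite{Guo} carried this idea to multi-agent systems, with a cost that adds up local objectives, disagreement between neighbors and control energy. The control they obtain from the maximum principle involves the future gradients of all agents. They therefore replace it by iterations that use network-wide averages of gradients and Hessians at every step, and they study the convergence of those iterations. The question behind the formulation remains: how close to the optimal cost can agents come when they only talk to their neighbors?

This question already arises without local objectives, where the problem is linear quadratic optimal consensus. The optimal gain then couples all pairs of agents \cite{CaoRen}. Suboptimal neighbor gains have been designed from the Laplacian spectrum \cite{Jiao}, and static local feedback is known to scale poorly on large lattices \cite{Bamieh}. For a given linear plant and noise model, optimal controllers under communication delays can be computed \cite{VBB,LD}, but this gives no bound that is uniform over networks. The closest results are the near-optimality theorems for networked regulators \cite{Shin,ZLL} and for decentralized online convex optimization \cite{LPC}, in which the loss decays exponentially with the communication radius. They rest on uniform detectability, stability or strong convexity, and their bounds depend on the growth of neighborhoods. A consensus cost has no such margin, since the Laplacian of a large graph can have arbitrarily small nonzero eigenvalues. Optimal convergence rates over networks \cite{Scaman} concern the final error, and do not compare the accumulated cost with the optimum of each instance.

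We call the best worst-case ratio of distributed to centralized cost the \emph{price of locality}. We show that it is finite and is governed by one number $\Lambda$, the size of the disagreement weight relative to the control weight.
\begin{itemize}
\item For quadratic objectives of arbitrary curvature, the price is exactly $\pi/(2\arctan(2/\sqrt\Lambda))$. For consensus on long rings with unit weights, for example, it tends to $2$.
\item For arbitrary convex objectives, including nonsmooth ones and hard local constraints, a predictive controller with one exchange per step has ratio at most $1+\frac\pi2\sqrt\Lambda$ on every horizon.
\item To guarantee a ratio $1+\varepsilon$ on all networks, $\Theta(1+\sqrt\Lambda/\varepsilon)$ exchanges per step are necessary and sufficient.
\end{itemize}

Several ingredients come from elsewhere. Building functions of a Laplacian from waves of finite speed goes back to \cite{CGT}, and averaging planned trajectories is used in \cite{AFHC}. Lemma \ref{lem:ims} is a variant of the IMS localization formula \cite{Simon}. Choosing the iterates so that cross terms in the proof cancel is in the spirit of \cite{DT}. The lower bound uses the length--area method \cite{Ahlfors}.

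Section II defines the price of locality. Section III constructs the two controllers. Section IV proves the upper and lower bounds, and Section V concludes.

{\bf Notation}: $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite, and $X^{1/2}$ is the positive semi-definite square root. The block of a stacked vector $x$ that belongs to agent $i$ is $x_i$ or $(x)_i$. For a sequence, $\Delta y(k)=y(k+1)-y(k)$. Products of sequences are taken termwise.

\section{PROBLEM FORMULATION}
\subsection{Graph theory}
The agents are the vertices $1,\dots,n$ of a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Distance means the number of edges in a shortest path.
\begin{assumption}\label{as:graph}
The graph is undirected, so neighbors can communicate in both directions.
\end{assumption}

Nothing is assumed about degrees, diameter or spectral gap. Section III-C shows that balanced directed graphs admit no uniform bound.

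\subsection{Distributed optimization}
Agent $i$ has an objective $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, weights $Q_i\succeq0$ and $R_i\succ0$, and dynamics
\begin{equation}
x_i(k+1)=x_i(k)+u_i(k).
\end{equation}
With $e_{ij}=x_i-x_j$, the state cost is
\begin{equation}
\Phi(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^n\sum_{j\in\mathcal N_i}e_{ij}^TQ_ie_{ij}=\sum_{i=1}^n f_i(x_i)+x^TLx .
\end{equation}
This defines the weighted Laplacian $L\succeq0$. Put $R=\mathrm{diag}\{R_1,\dots,R_n\}$.
\begin{assumption}\label{as:cost}
Each $f_i$ is convex, lower semicontinuous and finite at $x_i(0)$. The function $\Phi$ attains its minimum $\Phi^*$ at some $x^*$. The agents know a number $\Lambda>0$ such that $L\preceq\Lambda R$.
\end{assumption}

The last condition holds if every agent verifies the local inequality $2\sum_{j\in\mathcal N_i}(Q_i+Q_j)\preceq\Lambda R_i$. Both assumptions are in force from now on. For a horizon $1\le N\le\infty$, the cost of a trajectory is
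\begin{equation}\label{eq:cost}
J_N=\sum_{k=0}^{N}\big(\Phi(x(k))-\Phi^*\big)+\sum_{k=0}^{N-1}u(k)^TRu(k),
\end{equation}
and $J_N^*$ is its infimum over all inputs.

\begin{remark}
Up to a constant and the indexing of the horizon, \eqref{eq:cost} is the cost of \cite{Guo} with terminal weights $Q_i$. Subtracting $\Phi^*$ makes cost ratios independent of constants added to the $f_i$. No agent needs to know $\Phi^*$. For finite $Q_i$, minimizing $\Phi$ is a penalized form of minimizing $\sum_if_i$ over a common variable. Our benchmark is the optimal control problem \eqref{eq:cost} itself.
\end{remark}

The private data of agent $i$ are $f_i$ and $x_i(0)$. Under a \emph{distributed controller}, at each step $k=0,1,\dots$ every agent sends an arbitrary message to its neighbors, receives theirs, and then chooses $u_i(k)$. Local computation is unrestricted. The agents may know the graph, the weights and the horizon, and may share random numbers. Thus $x_i(k)$ depends on private data only within distance $k$ of $i$.

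\emph{Problem:} Find the infimum of the numbers $C$ with the following property: for every graph and all weights with $L\preceq\Lambda R$, some distributed controller satisfies
\begin{equation}\label{eq:ratio}
\mathbb E\,J_\infty\le C\,J_\infty^*
\end{equation}
for all private data. We denote this infimum by $\mathcal P_{\rm conv}(\Lambda)$, and by $\mathcal P_{\rm quad}(\Lambda)$ when the $f_i$ are restricted to convex quadratics.

The local substitution $x_i\mapsto R_i^{1/2}x_i$ replaces $R$ by $I$ and $L$ by $R^{-1/2}LR^{-1/2}$. We therefore take
\begin{equation}\label{eq:norm}
R=I,\qquad 0\preceq L\preceq\Lambda I .
\end{equation}
The upper bounds use only \eqref{eq:norm} and the fact that agent $i$ can compute $(Lx)_i$ after one exchange.

\section{DISTRIBUTED CONTROLLERS FOR THE OPTIMAL CONTROL PROBLEM}
\subsection{Algorithm Development}
Consider first $f_i(x_i)=x_i^TA_ix_i-2b_i^Tx_i$ with $A_i\succeq0$. Put $A=\mathrm{diag}\{A_1,\dots,A_n\}$, $S=A+L$ and $\tilde x=x-x^*$. Then $Sx^*=b$ and $\Phi(x)-\Phi^*=\tilde x^TS\tilde x$. The centralized optimum is classical.

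\begin{lemma}\label{lem:ric}
For quadratic objectives, $J_\infty^*=\tilde x(0)^T\big[S/2+(S+S^2/4)^{1/2}\big]\tilde x(0)$.
\end{lemma}
\begin{proof}
Diagonalize $S$. A mode with eigenvalue $0$ costs nothing. For an eigenvalue $\lambda>0$, the scalar Riccati equation $P=\lambda+P/(1+P)$ has the positive solution $\lambda/2+(\lambda+\lambda^2/4)^{1/2}$.
\end{proof}

The first controller is motivated as follows. For small $\lambda$, the optimal mode decays approximately as
\[
e^{-k\sqrt\lambda}=\frac2\pi\int_0^{\pi/2}\cos(k\sqrt\lambda\tan\theta)\,d\theta .
\]
This is an average of undamped waves with speeds $\tan\theta$. One exchange per step suffices to simulate the waves of speed at most $2/\sqrt\Lambda$. We keep exactly those, that is, the angles up to
\begin{equation}\label{eq:alpha}
\alpha=\arctan(2/\sqrt\Lambda).
\end{equation}

For convex objectives superposition is not available. The second controller instead lets each agent revise a plan for its whole trajectory at every step, and follow a weighted average of its plans. It will be compared with a centralized controller that pays more for its inputs. For $C\ge1$, let $J_N^C$ be the cost \eqref{eq:cost} with $R$ replaced by $C^2R$.

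\begin{lemma}\label{lem:slow}
For a given initial state, $\inf J_N^C\le C\,J_N^*$.
\end{lemma}
\begin{proof}
Let $y$ be a trajectory. Let $\nu_k$ count the successes in the first $k$ of a sequence of independent trials with success probability $1/C$, and put $\bar y(k)=\mathbb E\,y(\nu_k)$. Then $\bar y(0)=y(0)$ and $\Delta\bar y(k)=C^{-1}\mathbb E\,\Delta y(\nu_k)$. Moreover $\nu_k\le k$, and $\sum_{k\ge0}\Pr(\nu_k=l)=C$ for every $l\ge0$. By Jensen's inequality, the state cost of $\bar y$ is at most $C$ times that of $y$, and its control energy is at most $C^{-1}$ times that of $y$. Hence $J_N^C(\bar y)\le CJ_N(y)$.
\end{proof}

We now define the averaging weights. Let
\begin{equation}\label{eq:CL}
C_\Lambda=\min_{0<\gamma\le\pi/2}\Big(1+\frac{4\gamma^2}{\pi^2}+\Lambda(\gamma+\cot\gamma)^2\Big)^{1/2}.
\end{equation}
Fix a minimizing $\gamma$, put $\omega=\gamma+\cot\gamma$, and set
\[
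\chi(s)=\begin{cases}\cos\omega s,&0\le s\le\gamma/\omega,\\ (1-s)\,\omega\sin\gamma,&\gamma/\omega\le s\le1,\\ 0,&s\ge1.\end{cases}
\]
The function $\chi$ is nonincreasing, $\chi(0)=1$, and $\chi$ is continuously differentiable on $[0,1]$. Since $|\chi'|\le\omega\sqrt{1-\chi^2}$ there, $\arccos\chi$ is $\omega$-Lipschitz. For integers $k\ge1$ and $m\ge l\ge0$, define
\begin{align}
c_m(k)&=\chi(m/k),\qquad \varphi_m(k)=\arccos c_m(k),\qquad g_{ml}(k)=1-\cos\big(\varphi_m(k)-\varphi_l(k)\big),\label{eq:w1}\\
r_m(k)&=\frac{2k^2}{\omega^2}\,g_{m+1,m}(k),\qquad \beta_{ml}(k)=\frac{\omega^2}{4k^2}\prod_{j=l}^{m-1}r_j(k),\label{eq:w2}\\
G_{ml}(k)&=g_{ml}(k)-\big(1-(-1)^{m-l}\big)\beta_{ml}(k).\label{eq:w3}
\end{align}
Extend $g$, $\beta$ and $G$ symmetrically in $m,l$. The Lipschitz bound gives $0\le g_{ml}(k)\le\omega^2(m-l)^2/(2k^2)$, so $0\le r_m(k)\le1$. Since $\beta_{m+1,m}=g_{m+1,m}/2$, we have
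\begin{equation}\label{eq:band}
G_{ml}(k)=0\quad\text{for }|m-l|\le1 .
\end{equation}
Because of \eqref{eq:band}, the next lemma bounds the disagreement cost without coupling simultaneous or consecutive revisions of different agents. This leaves one step for communication.

\begin{lemma}\label{lem:ims}
Fix $k\ge1$ and omit it from the notation. For $d_0,\dots,d_M\in\mathbb R^{np}$, put $\hat y=\sum_mc_md_m$ and $y=\sum_md_m$. Then
\begin{equation}\label{eq:ims}
\hat y^TL\hat y-y^TLy\le\sum_{m,l=0}^M\Big[(-1)^{m-l}\Lambda\beta_{ml}\,d_m^Td_l-G_{ml}\,d_m^TLd_l\Big].
\end{equation}
\end{lemma}
\begin{proof}
Since $g_{ml}=1-c_mc_l-\sin\varphi_m\sin\varphi_l$, the right side minus the left side equals
\[
\sum_{m,l}\sin\varphi_m\sin\varphi_l\,d_m^TLd_l+\sum_{m,l}\beta_{ml}\,d_m^TLd_l+\sum_{m,l}(-1)^{m-l}\beta_{ml}\,d_m^T(\Lambda I-L)d_l .
\]
Take orthonormal vectors $o_0,\dots,o_M$ and set $a_0=o_0$, $a_{j+1}=r_ja_j+(1-r_j^2)^{1/2}o_{j+1}$. Then $\beta_{ml}=\frac{\omega^2}{4k^2}a_m^Ta_l$. Hence the scalar coefficients in each of the three sums form a positive semi-definite matrix. By \eqref{eq:norm}, each sum is the quadratic form of a Kronecker product of positive semi-definite matrices, and so is nonnegative.
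\end{proof}

Plans belong to the Hilbert space $\mathcal Y$ of $\mathbb R^p$-valued sequences $(a(k))_{k=0}^N$ with $a(0)=0$ and finite energy $\|a\|_E^2=\langle a,a\rangle_E$, where
\[
\langle a,\bar a\rangle_E=\sum_{k=0}^{N-1}\Delta a(k)^T\Delta\bar a(k).
\]
Hardy's inequality \cite{HLP} states that
\begin{equation}\label{eq:hardy}
\sum_{k=1}^N k^{-2}\|a(k)\|^2\le4\|a\|_E^2 .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $a\in\mathcal Y$ and $\tau\ge0$. Put $\bar a(0)=0$ and $\bar a(k)=\chi(\tau/k)a(k)$ for $k\ge1$. Then $\|\bar a\|_E^2\le(1+4\gamma^2/\pi^2)\|a\|_E^2$. In particular, this holds for $\bar a=c_ma$.
\end{lemma}
\begin{proof}
We may take $\tau>0$ and $p=1$. We may also take $N$ finite, since the infinite case follows by passing to the limit. Extend $a$ to $[0,\infty)$ by linear interpolation, keeping it constant after $N$, and put $\bar a(t)=\chi(\tau/t)a(t)$. Then $\|a\|_E^2=\int a'^2$ and $\|\bar a\|_E^2\le\int\bar a'^2$.

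Let $V(s)=s\,a(\tau/s)$ and $V(0)=0$. Substituting $t=\tau/s$ gives
\[
\int_0^\infty V'^2ds=\tau\int_0^\infty\frac{(a-ta')^2}{t^2}\,dt=\tau\int_0^\infty\Big[a'^2-\Big(\frac{a^2}{t}\Big)'\Big]dt=\tau\int_0^\infty a'^2dt .
\]
The same identity relates $\chi V$ to $\bar a$. Integrating by parts, with $V(0)=0$ and $\chi(1)=0$, we get
\[
\int_0^\infty\big((\chi V)'\big)^2=\int_0^1\big(\chi^2V'^2-\chi\chi''V^2\big)\le\int_0^\infty V'^2+\omega^2\int_0^{\gamma/\omega}V^2 .
\]
Wirtinger's inequality $\int_0^bV^2\le(2b/\pi)^2\int_0^bV'^2$, valid when $V(0)=0$ \cite{HLP}, finishes the proof.
\end{proof}

\subsection{Distributed Control Algorithms}
The controller for quadratic objectives is called Wave Averaging Control (WAC).

\begin{algorithm}[H]
\caption{WAC, at agent $i$}
\begin{algorithmic}[1]
\STATE For $\theta\in[0,\alpha]$, set $w_i^\theta(0)=x_i(0)$ and $K_i^\theta=\sin^2\theta\,(\cos^2\theta\,I+A_i/4)^{-1}$.
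\FOR{$k=0,1,\dots$}
\STATE Exchange the function $\theta\mapsto w_i^\theta(k)$ with the neighbors, and compute $s_i^\theta=A_iw_i^\theta(k)-b_i+(Lw^\theta(k))_i$.
\STATE If $k=0$, set $w_i^\theta(1)=w_i^\theta(0)-\frac12K_i^\theta s_i^\theta$. Otherwise set $w_i^\theta(k+1)=2w_i^\theta(k)-w_i^\theta(k-1)-K_i^\theta s_i^\theta$.
\STATE Move to $x_i(k+1)=\alpha^{-1}\int_0^\alpha w_i^\theta(k+1)\,d\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The controller for convex objectives is called Plan Averaging Control (PAC). After the first exchange, agent $i$ knows
\[
\tilde f_i(y)=f_i(x_i(0)+y)+2(Lx(0))_i^Ty .
\]
With $\tilde F(y)=\sum_i\tilde f_i(y_i)$, we have
\begin{equation}\label{eq:shift}
\Phi(x(0)+y)=\tilde F(y)+y^TLy+x(0)^TLx(0).
\end{equation}
At step $m$ the agent computes a plan $z_i^m\in\mathcal Y$ for its displacement from $x_i(0)$. Its revision is $\delta_i^m=z_i^m-z_i^{m-1}$, where $z_i^{-1}=0$. For $a,\bar a\in\mathcal Y$, define
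\begin{align}
B_{ml}(a,\bar a)&=C_\Lambda^2\langle a,\bar a\rangle_E-\langle c_ma,c_l\bar a\rangle_E-(-1)^{m-l}\Lambda\sum_{k=1}^N\beta_{ml}(k)\,a(k)^T\bar a(k),\label{eq:B}\\
\Theta_i^m(a)&=\sum_{k=1}^N\big(1-c_{m+1}(k)\big)\tilde f_i(a(k)),\\
\ell_i^m(a)&=\sum_{l=0}^mB_{m+1,l}(a,\delta_i^l)+\sum_{l=0}^{m-1}\sum_{k=1}^NG_{m+1,l}(k)\,a(k)^T(L\delta^l(k))_i .\label{eq:ell}
\end{align}
The plan $z_i^m$ is defined by the variational inequality
\begin{equation}\label{eq:vi}
\Theta_i^m(z)-\Theta_i^m(z_i^m)+2\ell_i^m(z-z_i^m)\ge0\qquad\text{for all }z\in\mathcal Y .
\end{equation}
The unknown enters $\ell_i^m$ through $\delta_i^m$. The neighbors enter only through their revisions up to step $m-1$.

\begin{lemma}\label{lem:vi}
Problem \eqref{eq:vi} has a unique solution. Moreover, the series $\Theta_i^l(z_i^m)$ converges absolutely for every $l$.
\end{lemma}
\begin{proof}
For fixed $m,l$, both $\beta_{ml}(k)$ and $G_{ml}(k)$ are $O(k^{-2})$. By \eqref{eq:hardy} and Lemma \ref{lem:cut}, the forms in \eqref{eq:B} and \eqref{eq:ell} are bounded on $\mathcal Y$. The last term of $B_{m+1,m}(a,a)$ contributes a nonnegative amount, so Lemma \ref{lem:cut} also gives
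\[
B_{m+1,m}(a,a)\ge(C_\Lambda^2-1-4\gamma^2/\pi^2)\|a\|_E^2=\Lambda\omega^2\|a\|_E^2 .
\]
For fixed $m$, the weight $1-c_{m+1}(k)$ lies between two positive multiples of $k^{-2}$. The function $\tilde f_i$ has an affine minorant, and $\|a(k)\|\le\sqrt k\,\|a\|_E$. Thus $\Theta_i^m$ is a continuous affine functional plus a series of nonnegative, convex, lower semicontinuous terms. It is therefore convex and lower semicontinuous. It is finite at $0$, its domain does not depend on $m$, and its series converges absolutely on that domain.

A variational inequality on a Hilbert space with a bounded coercive bilinear form, a bounded linear term and a proper lower semicontinuous convex functional has exactly one solution, which lies in the domain of the functional \cite[Ch.~I]{Glow}. This applies to \eqref{eq:vi}.
\end{proof}

\begin{algorithm}[H]
\caption{PAC, at agent $i$}
\begin{algorithmic}[1]
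\FOR{$m=0,1,\dots$ with $m<N$}
\STATE If $m=0$, exchange $x_i(0)$ with the neighbors. Otherwise exchange $\delta_i^{m-1}$.
\STATE Solve \eqref{eq:vi} for $z_i^m$, and set $\delta_i^m=z_i^m-z_i^{m-1}$.
\STATE Move to $x_i(m+1)=x_i(0)+\sum_{l=0}^mc_l(m+1)\,\delta_i^l(m+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion of the WAC and PAC Algorithms}
\begin{itemize}
\item \emph{Information and messages.} The only network-wide quantity that either controller uses is $\Lambda$. A WAC message is a rational function of $\tan^2\theta$. If all $f_i=0$, then $x(k)$ is a fixed polynomial of degree $k$ in $L$ applied to $x(0)$, so one vector per link and step suffices. A PAC message is a plan revision, which has $N$ vectors and is an infinite sequence if $N=\infty$. For finite $N$ and differentiable $f_i$, \eqref{eq:vi} is a two-point boundary value problem for one agent.

\item \emph{Static consensus feedback has unbounded ratio.} Take $f_i=0$ on an even ring with equal weights and largest Laplacian eigenvalue $\Lambda$. The feedback $u=-\kappa Lx$ reaches consensus only if $0<\kappa<2/\Lambda$. From a unit eigenvector with eigenvalue $\lambda>0$, its cost is at least $\lambda/(1-(1-\kappa\lambda)^2)\ge1/(2\kappa)>\Lambda/4$. Lemma \ref{lem:ric} gives $J_\infty^*\le\lambda+\sqrt\lambda$, which is $O(1/n)$ for the slowest mode.

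\item \emph{Two-way links are needed.} Take a ring with edge weight $q>0$ in which agent $i$ hears only agent $i-1$. Let $x(0)=0$, $f_1(x)=(x-\zeta)^2$ with $\zeta=\pm1$, and $f_i(x)=x^2$ for $i>1$. Then $S=I+L$ and $\|x^*\|\le1$, so $J_\infty^*=O(1)$. Also $x_n^*=\zeta(S^{-1})_{n1}$, and a Neumann series gives $(S^{-1})_{n1}\ge q/(1+2q)^2$. Since $x_n(k)$ does not depend on $\zeta$ for $k\le n-2$, one of the two signs costs $\Omega(n)$.
\end{itemize}

\section{PERFORMANCE ANALYSIS}
We first bound the costs of the two controllers, and then prove a lower bound for all controllers.

\begin{theorem}\label{th:wac}
For convex quadratic objectives and every initial state, WAC satisfies $J_\infty\le\dfrac{\pi}{2\alpha}J_\infty^*$.
\end{theorem}
\begin{proof}
Put $\tilde w^\theta=w^\theta-x^*$, and extend $\tilde w^\theta$ and $\tilde x$ evenly to $k\in\mathbb Z$. Algorithm 1 says that $\tilde w^\theta(0)=\tilde x(0)$ and, for all $k\in\mathbb Z$,
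\begin{equation}\label{eq:wave}
(\cos^2\theta\,I+A/4)\big(\tilde w^\theta(k+1)-2\tilde w^\theta(k)+\tilde w^\theta(k-1)\big)=-\sin^2\theta\,S\tilde w^\theta(k).
\end{equation}
We prove that
\begin{equation}\label{eq:goal}
J_\infty\le\tilde x(0)^T\Big[\frac S2+\frac\pi{2\alpha}\Big(S+\frac{S^2}4\Big)^{1/2}\Big]\tilde x(0).
\end{equation}
The theorem then follows from Lemma \ref{lem:ric} and $\alpha<\pi/2$. We may assume $S\succ0$. Otherwise replace $A$ by $A+\epsilon I$ with $\tilde x(0)$ fixed, note that each $\tilde x(k)$ is continuous in $\epsilon$, and apply Fatou's lemma as $\epsilon\to0$.

\emph{Step 1: modes.} For $\theta\in(0,\alpha)$, put
\[
v=\tan\theta,\qquad W=I+A/4,\qquad D=W-v^2L/4 .
\]
Since $v^2\Lambda<4$, we have $0\prec D\preceq I+S/4$. By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, a symmetric matrix depending analytically on one real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis. Applied to $S^{-1/2}DS^{-1/2}$, this gives analytic $d_m>0$ and $\psi_m$, $1\le m\le np$, such that
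\[
D\psi_m=d_mS\psi_m,\qquad \psi_m^TS\psi_m=1,\qquad \psi_m^TS\psi_l=0\quad(l\ne m).
\]
Define $\xi_m\in(0,\pi)$ by $2\tan(\xi_m/2)=v/\sqrt{d_m}$. Write $\sigma(\xi)=4\sin^2(\xi/2)$ and
\[
\sigma_m=\sigma(\xi_m)=\frac{v^2}{d_m+v^2/4}=\frac{v^2\cos^2(\xi_m/2)}{d_m}.
\]
Since $\cos^2\theta\,I+A/4=\cos^2\theta\,(D+v^2S/4)$, we have
\begin{equation}\label{eq:mode}
\sigma_m(\cos^2\theta\,I+A/4)\psi_m=\sin^2\theta\,S\psi_m .
\end{equation}
Hence the even solution of \eqref{eq:wave} is
\begin{equation}\label{eq:exp}
\tilde w^\theta(k)=\sum_ma_m\psi_m\cos(k\xi_m),\qquad a_m=\psi_m^TS\tilde x(0).
\end{equation}
Adding $\sigma_m\sin^2\theta\,\psi_m$ to both sides of \eqref{eq:mode} gives
\begin{equation}\label{eq:pencil}
(S+\sigma_mI)\psi_m=\frac{\sigma_m}{\sin^2\theta}\,W\psi_m .
\end{equation}

\emph{Step 2: orthogonality at equal frequency.} Differentiate $D\psi_l=d_lS\psi_l$ in $v$ and multiply by $\psi_m^T$. This gives $\psi_m^T(\partial_vD)\psi_m=\partial_vd_m$. It also gives $\psi_m^T(\partial_vD)\psi_l=0$ wherever $l\ne m$ and $d_l=d_m$. Since $W=D-\frac v2\partial_vD$, it follows that
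\begin{equation}\label{eq:W}
\psi_m^TW\psi_m=d_m-\tfrac v2\,\partial_vd_m,\qquad \psi_m^TW\psi_l=0\quad\text{if }l\ne m,\ d_l=d_m .
\end{equation}
Differentiating the definition of $\xi_m$ in $\theta$, and using \eqref{eq:W} and then \eqref{eq:pencil}, we get
\begin{equation}\label{eq:jac}
\xi_m'=\frac{(1+v^2)\cos^2(\xi_m/2)}{d_m^{3/2}}\,\psi_m^TW\psi_m=\frac{\psi_m^T(S+\sigma_mI)\psi_m}{\sqrt{d_m}}>0 .
\end{equation}
So each $\xi_m$ is strictly increasing in $\theta$.

Suppose that $\xi_m(\theta)=\xi_l(\bar\theta)=\xi$ with $l\neq m$. We claim that
\begin{equation}\label{eq:orth}
\psi_m(\theta)^T\big(S+\sigma(\xi)I\big)\psi_l(\bar\theta)=0 .
\end{equation}
If $\theta\ne\bar\theta$, then by \eqref{eq:pencil} the two vectors are eigenvectors of the symmetric pencil $(S+\sigma(\xi)I,\,W)$ with different eigenvalues, which proves \eqref{eq:orth}. If $\theta=\bar\theta$, then $d_l=d_m$, and \eqref{eq:orth} follows from \eqref{eq:pencil} and \eqref{eq:W}.

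\emph{Step 3: the cost.} Average \eqref{eq:exp} over $\theta$ and substitute $\xi=\xi_m(\theta)$ in the $m$th term. This gives
\[
\tilde x(k)=\int_0^\pi\Psi(\xi)\cos(k\xi)\,d\xi,\qquad \Psi(\xi)=\frac1\alpha\sum_m\frac{a_m\psi_m}{\xi_m'}\bigg|_{\theta=\xi_m^{-1}(\xi)},
\]
where the $m$th term is zero outside the range of $\xi_m$. By \eqref{eq:orth} and \eqref{eq:jac},
\begin{equation}\label{eq:planch}
\int_0^\pi\Psi^T\big(S+\sigma(\xi)I\big)\Psi\,d\xi=\frac1{\alpha^2}\int_0^\alpha\sum_ma_m^2\sqrt{d_m}\,d\theta .
\end{equation}
The matrix square root is monotone and $D\preceq I+S/4$. Therefore
\[
\sum_ma_m^2\sqrt{d_m}=\tilde x(0)^TS^{1/2}\big(S^{-1/2}DS^{-1/2}\big)^{1/2}S^{1/2}\tilde x(0)\le\tilde x(0)^T(S+S^2/4)^{1/2}\tilde x(0).
\]
In particular, $\Psi$ is square integrable. Evenness of $\tilde x$ and Parseval's identity give
\[
2J_\infty-\tilde x(0)^TS\tilde x(0)=\sum_{k\in\mathbb Z}\big(\tilde x(k)^TS\tilde x(k)+\|\Delta\tilde x(k)\|^2\big)=\pi\int_0^\pi\Psi^T\big(S+\sigma(\xi)I\big)\Psi\,d\xi .
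\]
Combining the last two displays with \eqref{eq:planch} proves \eqref{eq:goal}.
\end{proof}

Next we treat general convex objectives.

\begin{theorem}\label{th:pac}
For all convex objectives, every initial state and every horizon $1\le N\le\infty$, PAC satisfies
\begin{equation}\label{eq:pac}
J_N\le\inf J_N^{C_\Lambda}\le C_\Lambda J_N^*\le\Big(1+\frac\pi2\sqrt\Lambda\Big)J_N^* .
\end{equation}
\end{theorem}
\begin{proof}
For stacked sequences, let $\|\cdot\|_E^2$, $B_{ml}$, $\Theta^m$ and $\ell^m$ denote the sums over the agents. Let $x(0)+y$, with $y(0)=0$, be any trajectory with finite cost $J_N^{C_\Lambda}$. Fix a finite $M$ with $1\le M\le N$. Keep the plans $z^0,\dots,z^{M-1}$ produced by PAC, and for this proof set $z^M=y$ and $\delta^M=y-z^{M-1}$. Then $y=\sum_{m=0}^M\delta^m$. Define
\begin{equation}\label{eq:hyb}
\hat y=\sum_{m=0}^Mc_m\delta^m=\sum_{m=0}^{M-1}(c_m-c_{m+1})z^m+c_My .
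\end{equation}
Since $c_m(k)=0$ for $m\ge k$, the trajectory $x(0)+\hat y$ agrees with that of PAC up to time $M$. We compare $\hat y$ with $y$ in each of the three parts of the cost.

At each time $k\ge1$, the last expression in \eqref{eq:hyb} is a convex combination. Convexity and summation by parts give
\begin{equation}\label{eq:part1}
\tilde F(\hat y(k))-\tilde F(y(k))\le\sum_{m=0}^{M-1}\big(1-c_{m+1}(k)\big)\big[\tilde F(z^m(k))-\tilde F(z^{m+1}(k))\big].
\end{equation}
The disagreement terms are compared by \eqref{eq:ims} with $d_m=\delta^m(k)$. The control energies satisfy
\begin{equation}\label{eq:part3}
\|\hat y\|_E^2-C_\Lambda^2\|y\|_E^2=\sum_{m,l=0}^M\big[\langle c_m\delta^m,c_l\delta^l\rangle_E-C_\Lambda^2\langle\delta^m,\delta^l\rangle_E\big].
\end{equation}
Sum \eqref{eq:part1} and \eqref{eq:ims} over $k$, and add \eqref{eq:part3}. When $N=\infty$, the right sides are absolutely summable. This follows from \eqref{eq:hardy} and Lemma \ref{lem:vi}, and from the fact that $\tilde F(y(k))\le\Phi(x(0)+y(k))$ is bounded above, so that $y$ lies in the domain of $\Theta^m$. Using \eqref{eq:shift} and \eqref{eq:B}, we obtain
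\begin{align*}
&J_N(x(0)+\hat y)-J_N^{C_\Lambda}(x(0)+y)\\
&\quad\le\sum_{m=0}^{M-1}\big[\Theta^m(z^m)-\Theta^m(z^{m+1})\big]-\sum_{m,l=0}^M\Big[B_{ml}(\delta^m,\delta^l)+\sum_{k=1}^NG_{ml}(k)\,\delta^m(k)^TL\delta^l(k)\Big]\\
&\quad=\sum_{m=0}^{M-1}\big[\Theta^m(z^m)-\Theta^m(z^{m+1})-2\ell^m(\delta^{m+1})\big]-\sum_{m=0}^MB_{mm}(\delta^m,\delta^m).
\end{align*}
The equality uses the symmetry $B_{ml}(a,\bar a)=B_{lm}(\bar a,a)$, together with \eqref{eq:band} and \eqref{eq:ell}.

Each bracket in the last line is nonpositive, by \eqref{eq:vi} with $z=z_i^{m+1}$. Since $\beta_{mm}(k)=\omega^2/(4k^2)$, Lemma \ref{lem:cut} and \eqref{eq:hardy} give
\[
B_{mm}(a,a)\ge\big(C_\Lambda^2-1-4\gamma^2/\pi^2-\Lambda\omega^2\big)\|a\|_E^2=0 .
\]
Hence $J_N(x(0)+\hat y)\le J_N^{C_\Lambda}(x(0)+y)$. All stage costs are nonnegative, so the cost of PAC up to time $M$ is at most $J_N^{C_\Lambda}(x(0)+y)$. Take $M=N$, or let $M\to\infty$ if $N=\infty$, and then minimize over $y$. This proves the first inequality in \eqref{eq:pac}. The second is Lemma \ref{lem:slow}.

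For the third, put $\eta=\frac\pi2\sqrt\Lambda$. If $\eta\ge1$, the choice $\gamma=\pi/2$ in \eqref{eq:CL} gives $C_\Lambda^2\le2+\eta^2\le(1+\eta)^2$. If $\eta<1$, the choice $\gamma=\frac\pi2\sqrt\eta$ and the bound $\cot\gamma\le1/\gamma$ give
\[
C_\Lambda^2\le1+\eta+\eta^3+\frac{8\eta^2}{\pi^2}+\frac{16\eta}{\pi^4}\le(1+\eta)^2,
\]
because $8/\pi^2+16/\pi^4<1$.
\end{proof}

\begin{remark}
Jumping to $x^*$ in one step has finite cost, so $J_\infty^*<\infty$. On the infinite horizon, both controllers therefore give $\Phi(x(k))\to\Phi^*$ with summable errors. For finite $N$, the proof of the first inequality in \eqref{eq:pac}, with $M=N$, also applies to objectives that vary with $k$, provided each agent knows its own sequence of objectives.
\end{remark}

We now show that the constant in Theorem \ref{th:wac} cannot be improved, even for pure consensus with scalar states.

\begin{theorem}\label{th:low}
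Consider a ring of $2M$ agents with $p=1$, $f_i=0$, $R_i=1$ and $Q_i=\Lambda/8$. If a distributed controller satisfies \eqref{eq:ratio} for every initial state, then
\[
C\ge\frac\pi{2\alpha}-O\Big(\frac1{\log M}\Big),
\]
where the implied constant depends only on $\Lambda$.
\end{theorem}
\begin{proof}
Put $q=\Lambda/4$. Then $\Phi(x)=q\sum_i(x_{i+1}-x_i)^2$, $L\preceq\Lambda I$ and $\tan\alpha=1/\sqrt q$. Index the agents modulo $2M$, with $M$ large. Let $x_i(0)=1$ for $1\le i\le M$ and $x_i(0)=0$ for $-M<i\le0$.

\emph{The centralized cost.} The eigenvalues of $L$ are $4q\sin^2(\pi l/2M)$, $0\le l<2M$. The unnormalized discrete Fourier coefficient of $x(0)$ has modulus $1/\sin(\pi l/2M)$ for odd $l$, and vanishes for even $l\ne0$. By Lemma \ref{lem:ric},
\begin{equation}\label{eq:central}
J_\infty^*\le x(0)^T(L+L^{1/2})x(0)=2q+\frac{\sqrt q}M\sum_{l\ {\rm odd}}\frac1{\sin(\pi l/2M)}=\frac{2\sqrt q}\pi\log M+O(1).
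\end{equation}

\emph{Agents that cannot move.} From a constant initial state, $J_\infty^*=0$. By \eqref{eq:ratio}, the controller then almost surely never moves. For our initial state it follows that, almost surely, $x_i(k)=x_i(0)$ whenever all agents within distance $k$ of $i$ start at the same value. Thus
\begin{equation}\label{eq:cone}
x_i(k)=1\quad(k<i\le M-k),\qquad x_i(k)=0\quad(-M+k<i\le-k).
\end{equation}

\emph{The distributed cost.} Cut each unit square of the $(i,k)$ grid into two right triangles. Let $X(s,t)$ be the piecewise affine function with $X(i,k)=x_i(k)$. On each triangle, $\partial_sX$ is the difference along its horizontal edge and $\partial_tX$ is the difference along its vertical edge. Each edge borders at most two triangles of area $1/2$, so
\[
J_\infty\ge\iint\big(q(\partial_sX)^2+(\partial_tX)^2\big)\,ds\,dt ,
\]
where the integral is over one period in $s$ and over $t\ge0$.

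Consider the region $|s|\le t+3$, $0\le t\le M/4$. By \eqref{eq:cone}, $X=0$ on its left side and $X=1$ on its right side. Use the coordinates $s=\sqrt q\,\rho\sin\theta$ and $t+3=\rho\cos\theta$. The two sides become $\theta=\pm\alpha$, and the region contains all arcs $|\theta|\le\alpha$ with $3/\cos\alpha\le\rho\le M/4$. On each such arc, the Cauchy--Schwarz inequality gives $\int_{-\alpha}^\alpha(\partial_\theta X)^2d\theta\ge1/(2\alpha)$. The region therefore contributes at least
\[
\sqrt q\int_{3/\cos\alpha}^{M/4}\int_{-\alpha}^\alpha(\partial_\theta X)^2\,d\theta\,\frac{d\rho}\rho\ge\frac{\sqrt q}{2\alpha}\log\frac{M\cos\alpha}{12}.
\]
The disjoint region centered at $s=M$ satisfies the same bound. Hence $J_\infty\ge(\sqrt q/\alpha)\log M-O(1)$ almost surely. Dividing by \eqref{eq:central} proves the theorem.
\end{proof}

Together these results answer the Problem of Section II.

\begin{theorem}\label{th:main}
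For every $\Lambda>0$,
\[
1+\frac{\sqrt\Lambda}\pi\ \le\ \mathcal P_{\rm quad}(\Lambda)=\frac{\pi}{2\arctan(2/\sqrt\Lambda)}\ \le\ \mathcal P_{\rm conv}(\Lambda)\ \le\ C_\Lambda\ \le\ 1+\frac\pi2\sqrt\Lambda .
\]
Moreover, $(C_\Lambda-1)/(\mathcal P_{\rm quad}(\Lambda)-1)\to2$ both as $\Lambda\to0$ and as $\Lambda\to\infty$.
\end{theorem}
\begin{proof}
Theorems \ref{th:wac} and \ref{th:low} give the equality, and Theorem \ref{th:pac} gives the upper bounds. The first inequality follows from $\pi/2-\alpha\ge\cos\alpha$ and $\alpha\le\frac\pi2\sin\alpha$, which give
\[
\frac\pi{2\alpha}-1\ge\frac2\pi\cot\alpha=\frac{\sqrt\Lambda}\pi .
\]
As $\Lambda\to0$, we have $\pi/(2\alpha)-1\sim\sqrt\Lambda/\pi$, while \eqref{eq:CL} and $\gamma+\cot\gamma=1/\gamma+O(\gamma)$ give $C_\Lambda^2=1+\frac4\pi\sqrt\Lambda+O(\Lambda)$. As $\Lambda\to\infty$, we have $\pi/(2\alpha)\sim\frac\pi4\sqrt\Lambda$, while $C_\Lambda\sim\frac\pi2\sqrt\Lambda$ because the minimum of $\gamma+\cot\gamma$ on $(0,\pi/2]$ is $\pi/2$.
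\end{proof}

Finally, the same proofs quantify the value of faster communication.

\begin{corollary}
Suppose that the agents make $h\ge1$ exchanges per step, and let $\varepsilon>0$. To guarantee \eqref{eq:ratio} with $C=1+\varepsilon$ for all networks and all convex objectives, $h\ge\pi\sqrt\Lambda/(2\varepsilon)$ is sufficient and $h\ge\sqrt\Lambda/(\pi\varepsilon)$ is necessary.
\end{corollary}
\begin{proof}
For sufficiency, use $\Lambda/h^2$ in \eqref{eq:CL} to choose $\gamma$ and $\omega$, replace $C_\Lambda$ by $C_{\Lambda/h^2}$ in \eqref{eq:B}, and evaluate the weights \eqref{eq:w1}--\eqref{eq:w3} at $hk$ in place of $k$. Compute $h$ plans per step and set $x(k)=x(0)+\sum_{l<hk}\chi(l/(hk))\delta^l(k)$. Lemma \ref{lem:ims} is unchanged, and Lemma \ref{lem:cut} applies with $\tau=m/h$. Now $\beta_{mm}=\omega^2/(4h^2k^2)$, so again $B_{mm}\ge0$ and $B_{m+1,m}$ is coercive. The proof of Theorem \ref{th:pac}, with $hM$ plans for time $M$, gives the ratio $C_{\Lambda/h^2}\le1+\pi\sqrt\Lambda/(2h)$.

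For necessity, \eqref{eq:cone} holds with $hk$ in place of $k$ in the index ranges. Using the region $|s|\le h(t+3)$, $0\le t\le M/(4h)$, replaces $\alpha$ by $\arctan(2h/\sqrt\Lambda)$ in Theorem \ref{th:low}. The first inequality of Theorem \ref{th:main}, applied at $\Lambda/h^2$, then gives $\varepsilon\ge\sqrt\Lambda/(\pi h)$.
\end{proof}

\section{CONCLUSIONS}
With one neighbor exchange per step, the optimal control problem of \cite{Guo} can be solved within a factor that depends only on the ratio $\Lambda$ of the disagreement and control weights. For quadratic objectives the best factor is exactly $\pi/(2\arctan(2/\sqrt\Lambda))$, and an average of waves attains it. For general convex objectives the best factor is $1+\Theta(\sqrt\Lambda)$, and an average of local plans attains this order. The exact constant in the convex case is not determined here. In both limits of $\Lambda$, our bounds on its excess over one differ by a factor of two.

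\end{document}
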